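\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{graphicx,amsmath,amssymb,xspace}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\definecolor{mygray}{RGB}{224,224,224}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\att}{\rightarrowtail}
\newcommand{\natt}{\not\rightarrowtail}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\sm}{\smallsetminus}
\newcommand{\res}[1]{{\restriction}_{#1}}
\newcommand{\cft}{\textit{cf2}\xspace}
\newcommand{\cfo}{\textit{cf1.5}\xspace}
\newcommand{\icft}{\textit{tfcf2}\xspace}
\newcommand{\stgt}{\textit{stg2}\xspace}
\newcommand{\stgo}{\textit{stg1.5}\xspace}
\newcommand{\istgt}{\textit{tfstg2}\xspace}
\DeclareMathOperator{\SCC}{SCC}
\DeclareMathOperator{\An}{An}

\begin{document}

\title{Existence and directionality for transfinite \textit{cf2} in finitary argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
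\titlerunning{Transfinite \textit{cf2} in finitary argumentation}
\institute{}
\maketitle

\begin{abstract}
The \cft semantics evaluates an argumentation framework (AF) by recursion along its strongly connected components. On infinite AFs this recursion may not terminate. Andrews and San Mauro proposed either to continue it transfinitely (\icft) or to stop it after one round (\cfo). They proved that \cfo satisfies existence and directionality on finitary AFs, where each argument has finitely many attackers, and left both questions open for the more demanding semantics \icft.

We answer both questions positively, for finitary AFs of any cardinality. This proves the \cft part of a conjecture of Baumann and Spanring under its transfinite reading. We then establish both properties, for \icft and for \cfo, on a larger class that includes all finitary, all symmetric, and all well-founded AFs. Finally, we show that every computably finitary AF has a \icft extension of low Turing degree, although credulous \icft acceptance in these AFs is $\Sigma^1_1$-complete.

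\keywords{infinite argumentation \and SCC-recursiveness \and cf2 \and directionality}
\end{abstract}

\section{Introduction}

Abstract argumentation studies which claims can reasonably be held together when all that is known about them is how they conflict. In the model of Dung \cite{Dung}, an \emph{argumentation framework} (AF) is a directed graph whose vertices are arguments and whose edges $a\att b$ are attacks, and a \emph{semantics} selects the acceptable sets of arguments, or \emph{extensions}. To treat odd and even cycles alike, Baroni and Giacomin \cite{BG03} introduced the \cft semantics, which became a leading instance of the SCC-recursive schema of Baroni, Giacomin, and Guida \cite{BGG}. One splits the AF into strongly connected components (SCCs), deletes from each component the arguments defeated from outside, and repeats. On finite AFs, \cft extensions always exist. They also satisfy \emph{directionality} \cite{BG07}: the evaluation of an unattacked part of the AF does not depend on the rest.

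Infinite AFs arise as soon as arguments are generated by rules, and for them the mere existence of extensions is delicate. The usual hypothesis, which goes back to \cite{Dung}, is that the AF be \emph{finitary}, i.e., that no argument have infinitely many attackers. Baumann and Spanring \cite[Conjecture 1]{BS15} conjectured that finitary AFs have extensions under \cft and under its stage-based relative \stgt \cite{DG}. They later found that the recursion defining these semantics need not terminate \cite{BS17}, so the conjecture requires an interpretation.

Andrews and San Mauro \cite{AS} supplied two interpretations. The semantics \icft and \istgt run the recursion through the ordinals, and agree with \cft and \stgt on finite AFs. The semantics \cfo and \stgo perform only the first round. Andrews and San Mauro proved existence and directionality on finitary AFs for \cfo and \stgo \cite[Theorems 4--6]{AS}, and refuted both for \istgt \cite[Theorems 2 and 3]{AS}. Their positive results come at a price, since \cfo and \stgo differ from \cft and \stgt already on finite AFs, and may reject arguments of the grounded extension. They left existence and directionality for \icft open, and we know of no later solution.

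In this paper, we prove that every finitary AF has a \icft extension (Theorem~\ref{thm:existence}) and that \icft is directional on finitary AFs (Theorem~\ref{thm:directionality}). Every \icft extension is a \cfo extension, but not conversely, so this strengthens the conclusion of \cite[Theorem 4]{AS}. We also weaken its hypothesis (Theorem~\ref{thm:weak}): mutual attacks need not be counted at all, and arguments with infinitely many other attackers are allowed, provided that each infinite regress (Definition~\ref{def:weak}) meets only finitely many of them. Table~\ref{table} compares these results with those of \cite{AS}. Lastly, for computably finitary AFs, we determine how hard it is to find a \icft extension and to decide acceptance (Theorems~\ref{thm:degrees} and~\ref{thm:acceptance}).

We take from \cite{AS} the strategy of applying compactness to a well-chosen subclass of the extensions. The new ingredient is the subclass. It consists of the extensions that can be certified by nested strongly connected sets, where the set attached to an argument uses no later argument in a fixed enumeration.

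\section{Background}

\subsection{Logic background}

We work in ZFC. We use the compactness theorem of propositional logic in the following form. Suppose that $K$ is a product of non-empty finite sets, and that we are given a family of constraints on points of $K$, each depending on finitely many coordinates. If every finite subfamily can be satisfied, then so can the whole family.

A \emph{tree} is a prefix-closed set of finite strings of natural numbers. We write $\varepsilon$ for the empty string, $\tau^\smallfrown i$ for the string $\tau$ followed by $i$, and $\tau\prec\pi$ if $\tau$ is a prefix of the infinite sequence $\pi$. A \emph{path} through a tree is an infinite sequence whose prefixes all lie in the tree. A Turing degree is \emph{PA} if it computes a path through every infinite computable binary tree, and \emph{low} if its jump is $\mathbf{0}'$. Let $(\varphi_e)_{e\in\nat}$ be the standard list of partial computable functions. The following classical facts are needed only for Section~\ref{sec:complexity}; see \cite{JS,Soare} for the first two and \cite{Rogers} for the third.
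\begin{description}
\item[(F1)] There is a low PA degree. Every PA degree computes a path through every infinite computable tree whose entries are computably bounded.
\item[(F2)] Every set that contains $\{e:\varphi_e(e)=0\}$ and is disjoint from $\{e:\varphi_e(e)=1\}$ has PA degree.
\item[(F3)] For every $\Sigma^1_1$ set $P\subseteq\nat$, there is a uniformly computable sequence of non-empty trees $T_n$ such that $n\in P$ iff $T_n$ has a path.
\end{description}

\subsection{Argumentation theoretic background}

Let $\F=(A_\F,R_\F)$ be an AF, and write $a\att b$ for $(a,b)\in R_\F$. Two arguments are \emph{in conflict} if one attacks the other. For $B\subseteq A_\F$, the \emph{sub-framework} $\F\res{B}$ keeps the arguments of $B$ and all attacks among them. The set $B$ is \emph{unattacked} if no argument outside $B$ attacks a member of $B$.

For $S\subseteq A_\F$, let $S^+$ be the set of arguments attacked by a member of $S$, let $S^-$ be the set of arguments attacking a member of $S$, and let $S^\oplus=S\cup S^+$. The set $S$ is \emph{conflict-free} if $S\cap S^+=\emptyset$. A conflict-free set $S$ is
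\begin{itemize}
\item \emph{naive} if it is maximal among the conflict-free sets;
\item \emph{stage} if no conflict-free $S'$ has $S^\oplus\subsetneq (S')^\oplus$;
\item \emph{admissible} if $S^-\subseteq S^+$, and \emph{stable} if $S^\oplus=A_\F$.
\end{itemize}

A non-empty set $W\subseteq A_\F$ is \emph{strongly connected} if each of its members reaches every other by a directed path inside $W$. Singletons are strongly connected, and so is any union of strongly connected sets with a common member. The \emph{component of $a$ in $B$} is the largest strongly connected subset of $B$ containing $a$; it is taken to be empty if $a\notin B$. We write $\SCC(a)$ for the component of $a$ in $A_\F$, and $\SCC(\F)$ for the set of all these components. For $X,S\subseteq A_\F$, put
\[
D_S(X)=X\cap(S\sm X)^+ .
\]

\begin{definition}[Andrews--San Mauro {\cite[Definitions 5--7]{AS}}]\label{def:semantics}
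Let $S$ be conflict-free in $\F$. For $a\in A_\F$, define a decreasing sequence of sets as follows:
\begin{itemize}
\item $C^0_S(a)=\SCC(a)$;
\item $C^{\alpha+1}_S(a)$ is the component of $a$ in $C^\alpha_S(a)\sm D_S(C^\alpha_S(a))$;
\item for $\lambda$ a limit ordinal, $C^\lambda_S(a)$ is the component of $a$ in $\bigcap_{\alpha<\lambda}C^\alpha_S(a)$.
\end{itemize}
Let $C_S(a)$ be the eventual value of this sequence. Then:
\begin{itemize}
\item $S\in\icft(\F)$ iff $S\cap C_S(a)$ is naive in $\F\res{C_S(a)}$ whenever $C_S(a)\neq\emptyset$;
\item $S\in\cfo(\F)$ iff $S\cap X$ is naive in $\F\res{X\sm D_S(X)}$ for all $X\in\SCC(\F)$.
\end{itemize}
Replacing ``naive'' by ``stage'' defines \istgt and \stgo.
\end{definition}

If $C_S(a)$ is non-empty, then it is strongly connected, contains $a$, and satisfies $D_S(C_S(a))=\emptyset$. If $A_\F$ is itself strongly connected, then $C_S(a)=A_\F$ for all $a$, so \icft and \cfo give the naive extensions, while \istgt and \stgo give the stage extensions. On finite AFs, \icft is \cft \cite[Theorem 1]{AS}.

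\begin{definition}
A semantics $\sigma$ is \emph{directional on} $\F$ if, for each unattacked $U\subseteq A_\F$,
\[
\sigma(\F\res{U})=\{S\cap U: S\in\sigma(\F)\}.
\]
It satisfies \textbf{finitary existence} if $\sigma(\F)\neq\emptyset$ for all finitary $\F$, and \textbf{finitary directionality} if it is directional on all finitary $\F$.
\end{definition}

\section{SCC-recursiveness without ordinals}\label{sec:witness}

Our first step is to replace the recursion in Definition~\ref{def:semantics} by a condition that can be verified by exhibiting a set. Gaggl and Woltran \cite{GW} described \cft through the least fixed point of an operator that collects the deleted arguments, and this was carried over to \icft in \cite[Appendix A]{AS}. We take the dual view and describe sets that the recursion can never break apart.

\begin{definition}
An attack $a\att b$ is \emph{strict} if $b\natt a$. A conflict-free set $S$ \emph{skips} an argument $a$ if $a\notin S^\oplus$ and $a\natt a$. A \emph{witness} for $a$ over $S$ is a strongly connected set $W$ containing $a$ such that:
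\begin{description}
\item[(W1)] $a$ attacks a member of $S\cap W$;
\item[(W2)] each member of $S$ that strictly attacks a member of $W$ belongs to $W$.
\end{description}
\end{definition}

Whether an attack is strict, and whether a set is strongly connected, does not change on passing to a sub-framework that contains the arguments involved.

\begin{theorem}\label{thm:witness}
Let $\F$ be any AF and let $S$ be conflict-free.
\begin{enumerate}
\item $S\in\icft(\F)$ iff every argument skipped by $S$ has a witness over $S$.
\item $S\in\cfo(\F)$ iff every $a$ skipped by $S$ attacks a member of $S\cap\SCC(a)$.
\end{enumerate}
In particular, $\icft(\F)\subseteq\cfo(\F)$, and all these extensions are naive.
\end{theorem}

\begin{proof}
(1) Let $S\in\icft(\F)$ skip $a$. Since $a\notin S^+$, induction gives $a\in C_S^\alpha(a)$ for all $\alpha$. Hence $W=C_S(a)$ is a strongly connected set containing $a$ with $D_S(W)=\emptyset$, which gives (W2). As $S\cap W$ is naive in $\F\res{W}$, the argument $a$ is in conflict with some $s\in S\cap W$. Since $a\notin S^+$, we have $a\att s$, which is (W1).

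Conversely, suppose that every skipped argument has a witness. Let $C=C_S(b)$ be non-empty, and let $a\in C\sm S$ with $a\natt a$. We must show that $a$ is in conflict with a member of $S\cap C$. If some $s\in S$ attacks $a$, then $s\in C$ because $D_S(C)=\emptyset$. Otherwise $a$ is skipped and has a witness $W$. By (W1), it suffices to prove $W\subseteq C$.

Put $V=W\cup(S\cap W^-)$. By (W2), each member of $V\sm W$ attacks, and is attacked by, a member of $W$. So $V$ is strongly connected. Moreover,
\begin{equation}\label{eq:closed}
S\cap V^-\subseteq V.
\end{equation}
Indeed, a member of $V$ attacked by some $s\in S$ is not in $S$, so it lies in $W$, and then $s\in V$.

We show by induction that $V\subseteq C^\alpha_S(b)$ for all $\alpha$. Each $C^\alpha_S(b)$ is a component in some set $Z_\alpha$, and it contains $a$. As $V$ is strongly connected and contains $a$, it is enough to check that $V\subseteq Z_\alpha$. This is clear for $\alpha=0$, and follows from the inductive hypothesis at limits. For the successor step, if $V\subseteq C^\alpha_S(b)$, then \eqref{eq:closed} shows that $V$ is disjoint from $D_S(C^\alpha_S(b))$, so $V\subseteq Z_{\alpha+1}$. Thus $W\subseteq V\subseteq C$.

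(2) Let $X\in\SCC(\F)$. Since $S$ is conflict-free, $S\cap X\subseteq X\sm D_S(X)$. Every member of $S^+\cap (X\sm D_S(X))$ is attacked by $S\cap X$, and every skipped member of $X$ lies in $X\sm D_S(X)$. So $S\cap X$ is naive in $\F\res{X\sm D_S(X)}$ iff every skipped $a\in X$ is in conflict with a member of $S\cap X$. For skipped $a$, such a conflict must be an attack by $a$.

For the last assertion, note that a witness for $a$ is a subset of $\SCC(a)$, and that the condition in (2) puts every argument outside $S$ in conflict with itself or with a member of $S$.
\qed
\end{proof}

\section{The finitary case}\label{sec:finitary}

Table~\ref{table} collects the results of this section and the next.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
 & \icft & \cfo & \istgt & \stgo \\ \hline
Weak reinstatement & Y & N & Y & N \\ \hline
Finitary existence & \textbf{Y} & Y & N & Y \\ \hline
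Finitary directionality & \textbf{Y} & Y & N & Y \\ \hline
Existence on weakly finitary AFs & \textbf{Y} & \textbf{Y} & N & N* \\ \hline
Directionality on weakly finitary AFs & \textbf{Y} & \textbf{Y} & N & N* \\ \hline
\end{tabular}
\smallskip
\caption{Bold entries are new. Starred entries follow from Example~\ref{ex:limits}, and the others from \cite{AS}. Weak reinstatement means that every extension contains the grounded extension.}
\label{table}
\end{table}

The difficulty with \icft is that the reason for skipping an argument is a cycle, and along a sequence of finite approximations this cycle may move off to infinity.

\begin{figure}\centering
\scalebox{0.8}{
\begin{tikzpicture}[>=Stealth,
  state/.style={circle,draw,fill=mygray,minimum size=0.85cm},
  self/.style={circle,draw,double,minimum size=0.85cm}]
\node[state] (a) at (0,0) {$a$};
\node[state] (s) at (0,2.2) {$s$};
\foreach \i/\x in {0/2.6,1/5.2,2/7.8}{
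  \node[self] (r\i) at (\x,0) {$r_{\i}$};
  \node[self] (g\i) at (\x,2.2) {$g_{\i}$};
  \node[state] (y\i) at (\x+1.2,1.1) {$y_{\i}$};
  \draw[->] (g\i) -- (r\i);
  \draw[->] (y\i) -- (g\i);
}
\node (dots) at (10.2,0) {$\cdots$};
\draw[->] (a) -- (s);
\draw[->] (s) -- (g0);
\draw[->] (s) to[bend left=28] (g1);
\draw[->] (s) to[bend left=34] (g2);
\draw[->] (dots) -- (r2);
\draw[->] (r2) -- (r1);
\draw[->] (r1) -- (r0);
\draw[->] (r0) -- (a);
\end{tikzpicture}}
\caption{A finitary AF in which a limit of \cft extensions of finite parts is not a \icft extension. Doubly circled arguments attack themselves.}
\label{fig}
\end{figure}

\begin{example}\label{ex:escape}
Let $\F$ be the AF of Figure~\ref{fig}. Its attacks are $r_0\att a\att s$ and, for $i\in\nat$,
\[
s\att g_i\att r_i,\qquad r_{i+1}\att r_i,\qquad y_i\att g_i,\qquad g_i\att g_i,\qquad r_i\att r_i.
\]
Let $\F_n$ be the sub-framework on $\{a,s\}\cup\{g_i,r_i:i\leq n\}\cup\{y_i:i<n\}$. In $\F_n$, the set $S_n=\{s\}\cup\{y_i:i<n\}$ skips only $a$, which has the witness $\{a,s,g_n,r_n,\dots,r_0\}$. Hence $S_n\in\cft(\F_n)$. The limit $S=\bigcup_n S_n$ is in $\cfo(\F)$ but not in $\icft(\F)$: a witness for $a$ would contain some $g_i$, and hence $y_i$, which lies on no cycle.
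\end{example}

We therefore look for extensions whose witnesses are assembled from finite pieces that cannot move.

\begin{definition}\label{def:certificate}
Let $<$ be a linear order of $A_\F$. A \emph{certificate} for $(\F,<)$ consists of a set $S\subseteq A_\F$ and a set $X_v\subseteq A_\F$ for each $v\in A_\F$, such that for all $t,v\in A_\F$:
\begin{description}
\item[(C0)] $X_v$ is empty, or it is strongly connected and has $v$ as its largest element;
\item[(C1)] if $t\att v$, then $t\notin S$ or $v\notin S$;
\item[(C2)] if $v\notin S$ and $v\natt v$, then $v$ is strictly attacked by a member of $S$ or is in conflict with a member of $S\cap X_v$;
\item[(C3)] if $t\in S\sm X_v$ attacks a member of $X_v$, then $X_v\subseteq X_t$.
\end{description}
\end{definition}

The set $X_v$ need not be a witness, as $S$ may attack it from outside. Condition (C3) says that every such attack is absorbed by a larger strongly connected set.

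\begin{lemma}\label{lem:sound}
If $(S,(X_v)_{v\in A_\F})$ is a certificate, then $S\in\icft(\F)$.
\end{lemma}

\begin{proof}
By (C1), $S$ is conflict-free. Suppose that $S$ skips $a$. By (C2), $a$ attacks a member of $S\cap X_a$. In particular $X_a\neq\emptyset$, so $a\in X_a$. Let
\[
W=\bigcup\{X_v : v\in A_\F \text{ and } X_a\subseteq X_v\}.
\]
This is a union of strongly connected sets containing $a$, so it is strongly connected. It includes $X_a$, so (W1) holds. Suppose that $t\in S$ attacks a member of some $X_v\supseteq X_a$. Either $t\in X_v\subseteq W$, or (C3) gives $X_a\subseteq X_v\subseteq X_t$. In the latter case $X_t\neq\emptyset$, so $t\in X_t\subseteq W$. Thus (W2) holds, and Theorem~\ref{thm:witness} applies.
\qed
\end{proof}

The next lemma is the heart of the proof. In an unattacked component, \cft allows any naive extension. We use this freedom by setting aside the largest argument of the component, evaluating the remainder as though that argument were absent, and deciding on it last.

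\begin{lemma}\label{lem:finite}
If $\F$ is finite, then $(\F,<)$ has a certificate for every linear order $<$.
\end{lemma}

\begin{proof}
We use induction on $|A_\F|$, the empty case being trivial. Since $\F$ is finite, it has an unattacked component $Y\in\SCC(\F)$. Let $m=\max Y$, and take a certificate $(S',(X_v)_{v\in Y\sm\{m\}})$ for $\F\res{Y\sm\{m\}}$ with the induced order. Put
\[
X_m=Y,\qquad
S_Y=\begin{cases}S'\cup\{m\}&\text{if this set is conflict-free,}\\ S'&\text{otherwise.}\end{cases}
\]
Next, let $Z=A_\F\sm(Y\cup S_Y^+)$, and take a certificate $(S_Z,(X_v)_{v\in Z})$ for $\F\res{Z}$. For the remaining arguments $v\in S_Y^+\sm Y$, let $X_v=\emptyset$. We claim that these sets, with $S=S_Y\cup S_Z$, form a certificate for $\F$. Condition (C0) is immediate.

(C1) Both $S_Y$ and $S_Z$ are conflict-free. The set $S_Y$ attacks nothing in $Z$, by the definition of $Z$. The set $S_Z$ attacks nothing in $Y$, since $Y$ is unattacked.

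(C2) For $v\in Y\sm\{m\}$ and for $v\in Z$, this is inherited from the two smaller certificates. If $m\notin S$ and $m\natt m$, then $m$ is in conflict with a member of $S'\subseteq S\cap X_m$. If $v\in S_Y^+\sm Y$, then $v$ is attacked by a member of $S_Y$, and this attack is strict because $Y$ is unattacked.

(C3) Let $t\in S\sm X_v$ attack a member of $X_v$. Then $X_v\neq\emptyset$, so $v\in Y\cup Z$. If $v\in Z$, then $X_v\subseteq Z$, so $t\in S_Z$ and the certificate for $\F\res{Z}$ gives $X_v\subseteq X_t$. If $v\in Y$, then $X_v\subseteq Y$, so $t\in Y$. As $t\notin X_v$, it follows that $v\neq m$. Now either $t\in S'$, and the certificate for $\F\res{Y\sm\{m\}}$ gives $X_v\subseteq X_t$, or else $t=m$, and $X_v\subseteq Y=X_t$.
\qed
\end{proof}

\begin{lemma}\label{lem:countable}
Suppose that $A_\F=\nat$ and each argument has finitely many strict attackers. Then $\F$ has a certificate for the usual order of $\nat$.
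\end{lemma}

\begin{proof}
For $v\in\nat$, let $K_v$ be the set of pairs $(i,X)$ in which $i\in\{0,1\}$ and $X$ is a value for $X_v$ permitted by (C0). Such an $X$ is a subset of $\{0,\dots,v\}$, so $K_v$ is finite. A point of $K=\prod_v K_v$ specifies, for each $v$, whether $v\in S$ and what $X_v$ is.

Regard the instances of (C1)--(C3) as constraints on $K$. The instances of (C1) and (C3) for a pair $(t,v)$ involve only the coordinates $t$ and $v$. The instance of (C2) for $v$ involves only the coordinates $0,\dots,v$ and those of the finitely many strict attackers of $v$.

Given finitely many constraints, let $n$ bound all the coordinates that they involve. By Lemma~\ref{lem:finite}, $\F\res{\{0,\dots,n\}}$ has a certificate. Any point of $K$ that extends this certificate satisfies the given constraints. By compactness, some point of $K$ satisfies all constraints.
\qed
\end{proof}

To reach uncountable AFs, we put extensions together by transfinite recursion, following the pattern of Neumann-Lara's semikernel argument for kernels of digraphs \cite{NL}. Call $B\subseteq A_\F$ \emph{strictly closed} in $\F$ if it contains every strict attacker of each of its members.

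\begin{lemma}\label{lem:glue}
Suppose that each non-empty sub-framework $\G$ of $\F$ has a non-empty set $B$, strictly closed in $\G$, with $\icft(\G\res{B})\neq\emptyset$. Then $\icft(\F)\neq\emptyset$.
\end{lemma}

\begin{proof}
Let $A_0=A_\F$. If $A_\xi\neq\emptyset$, choose a non-empty set $B_\xi$ that is strictly closed in $\F\res{A_\xi}$, together with some $S_\xi\in\icft(\F\res{B_\xi})$. Put
\[
A_{\xi+1}=A_\xi\sm(B_\xi\cup S_\xi^+),
\]
where $S_\xi^+$ is computed in $\F$. Take intersections at limits. The sets $A_\xi$ strictly decrease, so they reach $\emptyset$. Let $S=\bigcup_\xi S_\xi$. For $\xi<\eta$ we have $B_\eta\subseteq A_{\xi+1}$, and therefore:
\begin{enumerate}
\item[(a)] no member of $S_\xi$ attacks a member of $B_\eta$;
\item[(b)] no member of $S_\eta$ strictly attacks a member of $B_\xi$.
\end{enumerate}
By (a), $S_\xi$ does not attack $S_\eta$. So an attack from $S_\eta$ on $S_\xi$ would be strict, contrary to (b). Hence $S$ is conflict-free.

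Suppose that $S$ skips $a$, and let $\xi$ be such that $a\in A_\xi\sm A_{\xi+1}$. Since $a\notin S^+$, we have $a\in B_\xi$, and $S_\xi$ skips $a$ in $\F\res{B_\xi}$. Let $W\subseteq B_\xi$ be a witness for $a$ over $S_\xi$. By (a) and (b), each member of $S$ that strictly attacks a member of $W$ lies in $S_\xi$, and hence in $W$. So $W$ is a witness over $S$, and $S\in\icft(\F)$ by Theorem~\ref{thm:witness}.
\qed
\end{proof}

For an argument $a$, let $\An(a)$ be the set of arguments from which $a$ can be reached by a path of strict attacks, including $a$ itself. This set is strictly closed.

\begin{theorem}\label{thm:existence}
If each argument of $\F$ has finitely many strict attackers, then $\F$ has a \icft extension. In particular, \icft satisfies finitary existence.
\end{theorem}

\begin{proof}
Let $\G$ be a non-empty sub-framework of $\F$, pick $a\in A_\G$, and let $B=\An(a)$, computed in $\G$. By the hypothesis, $B$ is finite or countably infinite. By Lemma~\ref{lem:finite} or Lemma~\ref{lem:countable}, $\G\res{B}$ has a certificate for some order. By Lemma~\ref{lem:sound}, it has a \icft extension. Now apply Lemma~\ref{lem:glue}.
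\qed
\end{proof}

We turn to directionality. Theorem~\ref{thm:witness} reduces it to existence in sub-frameworks. The same reasoning extends to infinite AFs the known fact that admissible sets of finite AFs are contained in \cft extensions (see \cite{BGG}).

\begin{lemma}\label{lem:directional}
Suppose that every sub-framework of $\F$ has a \icft extension, and let $\sigma\in\{\icft,\cfo\}$. Then $\sigma$ is directional on $\F$, and every admissible set of $\F$ is contained in a $\sigma$-extension.
\end{lemma}

\begin{proof}
We use Theorem~\ref{thm:witness} throughout. Let $U$ be unattacked.

Let $S\in\sigma(\F)$, and suppose that $S\cap U$ skips $a$ in $\F\res{U}$. All attackers of $a$ are in $U$, so $S$ skips $a$ in $\F$. Every strongly connected set containing $a$ lies in $U$; this applies to $\SCC(a)$ and to any witness for $a$. So the condition on $a$ in Theorem~\ref{thm:witness} remains true in $\F\res{U}$. Hence $S\cap U\in\sigma(\F\res{U})$.

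Conversely, let $S_0\in\sigma(\F\res{U})$. Put $Z=A_\F\sm(U\cup S_0^+)$, choose $S_1\in\icft(\F\res{Z})$, and let $S=S_0\cup S_1$. Then $S\cap U=S_0$. The set $S_0$ attacks nothing in $Z$ and $S_1$ attacks nothing in $U$, so $S$ is conflict-free. Suppose that $S$ skips $a$; then $a\in U\cup Z$.
\begin{itemize}
\item If $a\in U$, then $S_0$ skips $a$ in $\F\res{U}$. For $\sigma=\cfo$, it follows that $a$ attacks a member of $S_0\cap\SCC(a)$. For $\sigma=\icft$, there is a witness $W\subseteq U$ over $S_0$, and it is a witness over $S$ because $S_1$ attacks nothing in $U$.
\item If $a\in Z$, then $a$ has a witness $W\subseteq Z$ over $S_1$. It is a witness over $S$ because $S_0$ attacks nothing in $Z$. As $W\subseteq\SCC(a)$, this suffices for both semantics.
\end{itemize}
Thus $S\in\sigma(\F)$.

Finally, let $E$ be admissible, let $Z=A_\F\sm E^\oplus$, and choose $S_1\in\icft(\F\res{Z})$. Since $E^-\subseteq E^+$, there is no attack in either direction between $E$ and $Z$. So $E\cup S_1$ is conflict-free. Each argument that it skips lies in $Z$ and has a witness $W\subseteq Z$ over $S_1$, which is also a witness over $E\cup S_1$. Hence $E\cup S_1\in\icft(\F)\subseteq\sigma(\F)$.
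\qed
\end{proof}

\begin{theorem}\label{thm:directionality}
The semantics \icft satisfies finitary directionality.
\end{theorem}

\begin{proof}
Sub-frameworks of finitary AFs are finitary, so Theorem~\ref{thm:existence} provides the hypothesis of Lemma~\ref{lem:directional}.
\qed
\end{proof}

\section{Beyond the finitary case}\label{sec:beyond}

Theorem~\ref{thm:existence} places no restriction on mutual attacks. We now also allow arguments with infinitely many strict attackers, as long as they do not keep appearing when attacks are traced backwards.

\begin{definition}\label{def:weak}
An argument is \emph{heavy} if it has infinitely many strict attackers. A \emph{regress} is a sequence $(a_n)_{n\in\nat}$ in which $a_{n+1}$ strictly attacks $a_n$ for all $n$, and no argument occurs infinitely often. An AF is \emph{weakly finitary} if each regress contains only finitely many heavy arguments.
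\end{definition}

An AF with finitely many heavy arguments is weakly finitary. This covers the finitary AFs and the symmetric AFs, which have none. An AF with no regress is weakly finitary however many heavy arguments it has, and this covers the well-founded AFs. The definition imposes no condition on cardinality, on self-attacks, or on the parity of cycles.

\begin{theorem}\label{thm:weak}
Let $\F$ be weakly finitary and let $\sigma\in\{\icft,\cfo\}$. Then $\sigma(\F)\neq\emptyset$, the semantics $\sigma$ is directional on $\F$, and every admissible set of $\F$ is contained in a $\sigma$-extension.
\end{theorem}

\begin{proof}
Sub-frameworks of weakly finitary AFs are weakly finitary. By Lemmas~\ref{lem:glue} and~\ref{lem:directional} and the inclusion $\icft\subseteq\cfo$, it therefore suffices to prove the following: each non-empty weakly finitary AF $\G$ has an argument $a$ with $\icft(\G\res{\An(a)})\neq\emptyset$. Here and below, all notions are computed in $\G$.

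Suppose that there is no such argument. Then, for each $a\in A_\G$:
\begin{enumerate}
\item[(a)] $\An(a)$ contains a heavy argument, by Theorem~\ref{thm:existence};
\item[(b)] $\An(a)$ is not strongly connected, for otherwise any naive extension of $\G\res{\An(a)}$ would be a \icft extension, and naive extensions exist by Zorn's lemma.
\end{enumerate}
Every $b\in\An(a)$ reaches $a$ inside $\An(a)$, and a path of strict attacks from $a$ to $b$ would also lie inside $\An(a)$. So (b) yields some $b\in\An(a)$ with $a\notin\An(b)$. By (a), there is a heavy $c\in\An(b)$. Then $c\in\An(a)$ and $a\notin\An(c)$.

Iterating, we obtain heavy arguments $c_0,c_1,\dots$ with
\[
c_{n+1}\in\An(c_n)\quad\text{and}\quad c_n\notin\An(c_{n+1}).
\]
The sets $\An(c_n)$ strictly decrease, so the $c_n$ are distinct. Let $P_n$ be a path of strict attacks from $c_{n+1}$ to $c_n$. If $P_n$ and $P_k$ had a common argument for some $k\geq n+2$, we would get $c_{n+1}\in\An(c_k)\subseteq\An(c_{n+2})$, which is false. So each argument lies on at most two of these finite paths. Traversing $P_0,P_1,\dots$ in turn, each of them backwards, gives a regress containing every $c_n$. This contradicts the assumption that $\G$ is weakly finitary.
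\qed
\end{proof}

\begin{example}\label{ex:limits}
The hypothesis on regresses cannot be dropped. The AF on $\{a_i:i\in\nat\}$ with $a_i\att a_j$ iff $i>j$ has no \icft or \cfo extension \cite[Example 2]{AS}. Here $(a_n)_{n\in\nat}$ is a regress of heavy arguments.

The theorem also has no analogue for \stgo, because of a familiar obstruction to stage extensions (cf.\ \cite{BS15}). Take arguments $a_i,b_i$ for $i\in\nat$. Let distinct $a_i$ attack each other, let each $b_j$ attack itself, and let $a_i$ and $b_j$ attack each other when $j\leq i$. This AF is symmetric and strongly connected. Its non-empty conflict-free sets are the singletons $\{a_i\}$, and the sets $\{a_i\}^\oplus$ strictly increase with $i$. So it has no stage extension, and hence no \stgo extension. After adding an isolated argument $x$, directionality fails for $U=\{x\}$.
\end{example}

\begin{remark}
By Theorem~\ref{thm:witness}, every stable extension is a \icft extension, and on acyclic AFs the two notions coincide. So existence was already known in classes of AFs that have stable extensions, i.e., kernels of the reversed graph. These include the well-founded AFs \cite{Dung} and, by Richardson's theorem \cite{Richardson}, the finitary AFs without odd cycles. See \cite{DW} for a recent kernel theorem with a condition on rays, for digraphs with countably many ends and no odd cycles. Those results exclude odd cycles, which are the case that \cft was designed for.
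\end{remark}

\section{Complexity in the finitary case}\label{sec:complexity}

Following \cite{AScomplexity}, call an AF with argument set $\nat$ \emph{computably finitary} if there is an algorithm that, given an argument, outputs the complete finite list of its attackers. An index of this algorithm serves as an index of the AF. The recursion defining \icft can be very long even on finitary AFs \cite[Appendix B]{AS}. Certificates bypass it, and so some extension is always close to computable. The proofs for this section are in Appendix~\ref{app}.

\begin{theorem}\label{thm:degrees}
A Turing degree computes a \icft extension of every computably finitary AF iff it is PA. In particular, each computably finitary AF has a \icft extension of low degree.
\end{theorem}

Reasoning about all extensions is much harder. An argument is \emph{credulously} accepted if it lies in some extension, and \emph{skeptically} accepted if it lies in all of them. For the stable and complete semantics, both problems are arithmetical on computably finitary AFs \cite{AScomplexity}.

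\begin{theorem}\label{thm:acceptance}
On computably finitary AFs, credulous \icft acceptance is $\Sigma^1_1$-complete and skeptical \icft acceptance is $\Pi^1_1$-complete. Hardness holds already for AFs that have exactly two naive extensions and in which each argument has at most three attackers.
\end{theorem}

\section{Discussion}

Theorems~\ref{thm:existence} and~\ref{thm:directionality} fill the two open entries of \cite[Table 2]{AS}. Together with the counterexample for \istgt given there, they settle the transfinite reading of the conjecture of Baumann and Spanring: it holds for \cft and fails for \stgt.

They also change the comparison between the two approaches of \cite{AS}. With the naive semantics as a base, there is no need to cut the recursion short in order to secure existence and directionality on finitary AFs. Among the semantics compared in \cite{AS}, \icft is the only one that combines finitary existence, finitary directionality, and weak reinstatement. The transfinite recursion does have a cost, which shows in the complexity of acceptance rather than in that of finding an extension.

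Being weakly finitary is sufficient for existence but not necessary, since every strongly connected AF has a \icft extension. We do not know whether Theorem~\ref{thm:weak} remains true when its hypothesis is imposed only on regresses without repeated arguments.

\appendix

\section{Details of Section \ref{sec:complexity}}\label{app}

\subsection*{Finding an extension}

\begin{proof}[of Theorem~\ref{thm:degrees}]
Let $\F$ be computably finitary. In the proof of Lemma~\ref{lem:countable}, the finite sets $K_v$, the constraints, and the coordinates that each constraint involves are all uniformly computable. Consider the tree of sequences in $K_0\times\dots\times K_{n-1}$, for $n\in\nat$, that satisfy the finitely many constraints involving only coordinates below $n$. This tree is computable and computably bounded, and its paths are exactly the certificates for $\F$. It is infinite by Lemma~\ref{lem:countable}. By (F1) and Lemma~\ref{lem:sound}, every PA degree computes a \icft extension, and some extension is low.

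The converse concerns only stable extensions of acyclic AFs, whose connection with propositional logic is known (see Bezem, Grabmayer, and Walicki \cite{BGW}). We include the routine coding. Take arguments $x_{e,n}$ for $e,n\in\nat$. Let $x_{e,n+1}\att x_{e,n}$, unless $n=2k+i$ with $i\in\{0,1\}$ and the computation of $\varphi_e(e)$ halts in exactly $k$ steps with output $i$. There are no other attacks. This AF is computably finitary and acyclic, so by Theorem~\ref{thm:witness} each of its \icft extensions $S$ is stable.

If $\varphi_e(e)$ halts in exactly $k$ steps with output $i\in\{0,1\}$, then $x_{e,2k+i}$ has no attacker, so it is in $S$. Membership in $S$ then alternates along $x_{e,2k+i},\dots,x_{e,0}$. Hence $x_{e,0}\in S$ iff $i=0$. By (F2), the set $\{e:x_{e,0}\in S\}$ has PA degree, so every degree that computes $S$ is PA.
\qed
\end{proof}

\subsection*{Credulous and skeptical acceptance}

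\begin{proof}[of Theorem~\ref{thm:acceptance}]
By Theorem~\ref{thm:witness}, $S\in\icft(\F)$ iff $S$ is conflict-free and there is a sequence $(W_a)_{a\in\nat}$ such that $W_a$ is a witness for $a$ whenever $S$ skips $a$. Apart from the quantifier over this sequence, the condition is arithmetical. Being an index of a computably finitary AF is also arithmetical. So credulous acceptance is $\Sigma^1_1$ and skeptical acceptance is $\Pi^1_1$.

For hardness, let $T$ be a non-empty computable tree. The AF $\F_T$ has the arguments
\[
s,\qquad t_\tau\ \ (\tau\in T),\qquad g_\tau\ \ (\tau\in T\sm\{\varepsilon\}),\qquad r_{\tau,i}\ \ (\tau\in T,\ i\in\nat),
\]
and the following attacks:
\begin{itemize}
\item $t_\varepsilon\att s$;
\item $s\att g_\tau$ and $t_\tau\att g_\tau$, for $\tau\in T\sm\{\varepsilon\}$;
\item $g_{\tau^\smallfrown i}\att r_{\tau,i}$, whenever $\tau^\smallfrown i\in T$;
\item $r_{\tau,i+1}\att r_{\tau,i}$ and $r_{\tau,0}\att t_\tau$, for $\tau\in T$ and $i\in\nat$;
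\item a self-attack on each $g_\tau$ and each $r_{\tau,i}$.
\end{itemize}
Each argument has at most three attackers. The set of arguments is infinite and decidable, so after numbering it we obtain a computably finitary AF, uniformly in an index for $T$.

The arguments that do not attack themselves are $s$ and the $t_\tau$, and the only attack among them is $t_\varepsilon\att s$. So there are exactly two naive extensions,
\[
S_0=\{t_\tau:\tau\in T\}\qquad\text{and}\qquad S_1=\{s\}\cup\{t_\tau:\tau\in T\sm\{\varepsilon\}\}.
\]
The set $S_0$ skips nothing, so it is a \icft extension. The set $S_1$ skips only $t_\varepsilon$. We claim that $t_\varepsilon$ has a witness over $S_1$ iff $T$ has a path.

Let $\pi$ be a path through $T$. For each prefix $\tau^\smallfrown i\prec\pi$, consider the directed path
\[
s\att g_{\tau^\smallfrown i}\att r_{\tau,i}\att\dots\att r_{\tau,0}\att t_\tau ,
\]
and let $W$ be the set of all arguments on these paths. Then $t_\tau\in W$ for every $\tau\prec\pi$. Inside $W$, each member is reachable from $s$ and reaches some $t_\tau$ with $\tau\prec\pi$. Moreover, for $\tau^\smallfrown i\prec\pi$, the argument $t_{\tau^\smallfrown i}$ reaches $t_\tau$ inside $W$ through $g_{\tau^\smallfrown i}$. So each member of $W$ reaches $t_\varepsilon$, and then $s$. Thus $W$ is strongly connected and satisfies (W1). The only members of $W$ attacked by $S_1$ are the $g_\tau$ with $\varepsilon\neq\tau\prec\pi$. Their attackers in $S_1$ are $s$ and $t_\tau$, which lie in $W$. So (W2) holds.

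Conversely, let $W$ be a witness for $t_\varepsilon$ over $S_1$. By (W1), $s\in W$. Suppose that $t_\tau\in W$. A path from $s$ to $t_\tau$ inside $W$ must enter the set $\{t_\tau\}\cup\{r_{\tau,i}:i\in\nat\}$, which is attacked from outside only by the arguments $g_{\tau^\smallfrown i}$. Hence $g_{\tau^\smallfrown i}\in W$ for some $i$ with $\tau^\smallfrown i\in T$. This argument is strictly attacked by $t_{\tau^\smallfrown i}\in S_1$, so $t_{\tau^\smallfrown i}\in W$ by (W2). Starting from $\varepsilon$ and repeating this step, we obtain a path through $T$. This proves the claim.

By Theorem~\ref{thm:witness}, $s$ is credulously accepted in $\F_T$ iff $T$ has a path, and $t_\varepsilon$ is skeptically accepted iff $T$ has none. Hardness now follows from (F3).
\qed
\end{proof}

\end{document}
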